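# Sharp Throughput Limits of Retry-Limited Backoff in Large Slotted Networks with Multi-Packet Reception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a channel that decodes up to $M$ simultaneous packets. The decoupling approximation predicts that well-tuned exponential backoff carries $(1-o(1))M$ packets per slot with finite delay moments. We determine how much the actual, coupled network can carry when delay is bounded by a retry limit. We assume Poisson arrivals, equal slots, and stations that have no common clock and learn only from their own acknowledgements. Each slot is lost independently with probability $\eta\ge0$. Throughput is measured in steady state, as the number of stations grows with the backoff rule fixed.

For every rule that retransmits at least once, any load above $\min\{(M+1)\ln2,\ \frac23(M+1+\ln\frac1\eta)\}$ blocks at least half of all slots. Both constants are sharp as $M\to\infty$. For $\eta=0$, the best throughput of such rules is $M\ln2+O(\log M)$. For $e^{-\sqrt M}\le\eta\le1/\sqrt M$, it is $\frac23M+O(\sqrt M)$, and a "zigzag" rule attains this with arbitrarily small packet loss.

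## I. Introduction

### A. Motivation and Summary of Contributions

A receiver with multi-packet reception (MPR) capability $M$ can deliver $M$ packets per slot. How much of this can uncoordinated stations use if their delay must stay bounded? Zhang, Liew and Chen [1] studied this question for exponential backoff (EB) with factor $r$, assuming that every attempt meets the same collision probability. They defined the safe-bounded-mean-delay (SBMD) throughput and found that it grows super-linearly in $M$.

For equal slots and many stations, their formulas give $(1-1/r+o(1))M$ as $M\to\infty$. This suggests that a good choice of $r$ uses nearly all of the receiver's capability. They also discussed retry limits, and they left open the design of mechanisms that make a high load *safe*, meaning that the network recovers from congestion.

A retry limit bounds the access delay of every packet, and the windows can then be tuned freely. We ask how far such tuning can go. The answer is a fixed fraction of $M$, and we find that fraction without decoupling. Under the assumptions of Section I-C, our contributions are as follows.

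- **A bound for every rule.** Suppose each failed packet is retransmitted at least once, with any timing. Above the load
$$U=\min\Big\{(M+1)\ln2,\ \tfrac23\big(M+1+\ln\tfrac1\eta\big)\Big\},\tag{1}$$
where $\ln\frac10=\infty$, the throughput is at most $M/2$ (Theorem 1). We also give an explicit network size from which this collapse holds up to a small error.

- **The constant $\ln2$ is sharp on a clean channel.** For $\eta=0$, which is the channel of [1], one immediate retransmission achieves $M\ln2-O(\log M)$ (Theorem 2).

- **The constant $2/3$ is sharp under rare outages.** We construct rules with arbitrarily small loss at every load below $\frac23(1-4\eta)M-4\sqrt M$ (Theorem 3 and Corollary 2). They recover from every initial state. For $M=1$ and $\eta=0$, they work at load $0.317$.

- **The largest load with vanishing loss.** If $\eta\to0$ and $\ln\frac1\eta=o(M)$, the largest load at which the loss can be made arbitrarily small is $(\frac23+o(1))M$. For $\eta=0$ we only place this constant between $2/3$ and $\ln2\approx0.693$.

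### B. Related Work

The analyses in [1]–[3] use the decoupling approximation of Bianchi [4]. The possible coexistence of a light and a congested equilibrium in ALOHA is classical [5]. Metastability of saturated EB was recently studied without decoupling in [6]. Fixed-point equations can exhibit two equilibria, but they do not tell us which one dominates the steady state. Our results concern that question.

The closest rigorous work treats $M=1$, an infinite population and no dropping. Aldous [7] proved that binary EB is unstable at every positive load. Goldberg and Lapinskas [8] extended this to all backoff protocols with geometric waiting times. Goldberg, Jerrum, Kannan and Paterson [9] proved that all acknowledgement-based protocols are transient at loads of at least $0.531$. These theorems do not address retry limits or growth in $M$.

Positive results are known under other assumptions. Polynomial backoff is stable for a fixed number of stations [10]. Synchronized clocks permit constant expected delay [11]. On MPR channels, control based on the backlog or on channel feedback attains the peak Poisson throughput [12].

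Our proofs borrow several ideas. Lower bounds by Poisson variables are central to [13], and we obtain ours from Harris's inequality [14]. Our comparison chain is monotone and symmetric, like those of Bramson and Kalikow [15]. The construction follows Toom's principle that dynamics which erode defects can withstand noise [16]. Folding a long delay into a second dimension is known from delayed-feedback systems [17]. Travelling fronts also appear in spatially coupled random access [18], which uses frames and interference cancellation.

### C. Assumptions

Slots have equal length, as in the ALOHA-like setting of [1], and arrivals are Poisson. Stations know the slot boundaries but share no slot numbering. A station learns only whether its own transmissions succeed, and it starts its backoff afresh for each packet. A packet spends a bounded number of slots at the head of its queue. Throughput and loss refer to the steady state. Unless a network size is specified, the number of stations tends to infinity with the rule fixed.

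### D. Organization

Section II defines the model. Section III proves the collapse theorem and shows that $\ln 2$ is sharp. Section IV constructs zigzag backoff. Section V derives the scaling laws, Section VI discusses their scope, and Section VII concludes. Three lemmas are proved in the appendices.

## II. Retry-Limited Backoff and Its Throughput

There are $N$ stations with first-in first-out queues. At the start of each slot, each station receives an independent Poisson number of packets with mean $S/N$. We write $\mathrm{Po}(g)$ for a Poisson variable with mean $g$.

Each slot is an *outage* with probability $\eta\in[0,1)$, independently of everything else. A slot is *blocked* if it is an outage or contains more than $M$ transmissions. Transmissions in blocked slots fail, and all others succeed.

A *rule* $\Pi$ with *horizon* $H$ is a probability distribution on the nonempty subsets of $\{0,\dots,H-1\}$. A packet that reaches the head of its queue in slot $t$ draws a *schedule* $\{a_1<a_2<\cdots\}$ from $\Pi$. It transmits in slots $t+a_1,t+a_2,\dots$ until it succeeds, and it is dropped if all attempts fail. The rule is *persistent* if every schedule has at least two elements. EB with any finite retry limit of at least one is persistent, whatever its factor and windows.

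In the *infinite network*, $\mathrm{Po}(S)$ packets arrive per slot and each starts its schedule at once. Any $H$ consecutive slots without arrivals empty this network, so it converges to a unique steady state. Let $\ell(\Pi,S)$ be the fraction of packets it drops.

**Lemma 1.** *For $N\ge2SH$, the $N$-station network converges from every initial state to a unique steady state. In that state, every moment of packet delay is bounded uniformly in $N$. The fraction of dropped packets tends to $\ell(\Pi,S)$ as $N\to\infty$.*

Appendix A contains the proof. We study the best throughput of persistent rules and the largest load with vanishing loss:
$$T(M,\eta)=\sup_{S>0,\ \Pi\text{ persistent}}S\big(1-\ell(\Pi,S)\big),\qquad C(M,\eta)=\sup\Big\{S:\inf_\Pi\ell(\Pi,S)=0\Big\}.$$
The infimum is over all rules, persistent or not.

We will use the following *monotonicity*. If transmissions of any origin are added to the infinite network, every blocked slot remains blocked. Indeed, by induction on time, each original transmission still takes place, because the earlier attempts of that packet still fail.

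## III. Throughput Collapse

### A. A bound for every persistent rule

**Theorem 1.** *Let $\Pi$ be persistent with horizon $H$, and let $S>U$.*

*(i) In the infinite network, at least half of the slots are blocked in steady state. The throughput is therefore at most $M/2$.*

*(ii) With $N\ge12S^2H/(S-U)$ stations, the steady-state throughput is at most $M/2+Me^{-MH}$.*

The idea is to compare a pattern of blocked slots with its complement. First attempts occur under both patterns, and each second attempt occurs under exactly one. The two attempt rates thus add up to at least $3S$. If $3S>2M$, one of them exceeds $M$, so congestion should be at least as stable as its absence.

Rare fluctuations decide which state lasts longer, so we need an exact inequality. Define
$$F(u)=\eta+(1-\eta)\Pr\{\mathrm{Po}(U(1+u))>M\},\qquad0\le u\le1.$$

**Lemma 2.** *We have $F(u)+F(1-u)\ge1$ for all $u\in[0,1]$, and $F(0)\ge e^{-3M}$.*

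The proof is in Appendix B. Let $Z_t$ be the indicator that slot $t$ is blocked.

**Lemma 3.** *Start the infinite network empty at slot $0$, with load $U$ and a persistent rule of horizon $H$. For $t\ge H$,*
$$\Pr\{Z_t=1\}\ge\tfrac12-\tfrac12\big(1-e^{-3MH}\big)^{\lfloor t/H\rfloor-1}.$$

*Proof:* Let $\mu$ be the law of $a_2-a_1$. For a binary sequence $z$, put $u_t(z)=\sum_d\mu(d)z_{t-d}$. We first show that, for every history $z$ of positive probability,
$$\Pr\{Z_t=1\mid Z_s=z_s\text{ for all }s<t\}\ge F(u_t(z)).\tag{2}$$

Classify packets by arrival slot and schedule. The class sizes are independent Poisson variables. Let $X_s(z)$ count the packets that have a scheduled attempt at $s$ and whose earlier scheduled attempts all lie in slots where $z$ equals $1$. By induction on $s$, the conditioning event in (2) equals
$$\mathcal E=\bigcap_{s<t}\big\{z_s=\mathbf 1[\,s\text{ is an outage or }X_s(z)>M\,]\big\}.$$

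Let $\mathcal I$ consist of the classes whose first attempt is at $t$, together with those whose second attempt is at $t$ and whose first is in a slot where $z$ equals $1$. Their total size is $\mathrm{Po}(U(1+u_t(z)))$. For $s<t$, these classes contribute to $X_s(z)$ only if $z_s=1$. Thus $\mathcal E$ is increasing in their sizes when all other variables are fixed.

Harris's inequality [14] says that increasing events of independent variables are nonnegatively correlated. Hence conditioning on $\mathcal E$ does not lower the probability that the total size of $\mathcal I$ exceeds $M$. On $\mathcal E$, all these packets transmit at $t$. The outage at $t$ is independent, so (2) follows.

Now symmetrize by setting
$$\tilde F(u)=\tfrac12\big(F(u)+1-F(1-u)\big).$$
This function is nondecreasing and satisfies $\tilde F(1-u)=1-\tilde F(u)$. Lemma 2 gives $\tilde F\le F$ and $2\tilde F(0)\ge e^{-3M}$.

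Let $\xi_t$ be independent and uniform on $[0,1]$. Put $Y_t=0$ for $t<H$ and $Y_t=\mathbf 1[\xi_t\le\tilde F(u_t(Y))]$ afterwards. Generate $Z$ from its conditional probabilities with the same $\xi_t$. By (2) and induction, $Y_t\le Z_t$.

Define $Y'$ like $Y$, but starting from ones. By symmetry, $Y'$ has the law of $1-Y$. Since $Y\le Y'$,
$$1-2\Pr\{Y_t=1\}=\Pr\{Y_t\ne Y_t'\}.$$
The two chains agree at time $s\ge H$ whenever $\xi_s\le\tilde F(0)$ or $\xi_s>1-\tilde F(0)$. After $H$ consecutive such steps they agree forever. There are $\lfloor t/H\rfloor-1$ disjoint blocks of $H$ steps before $t$, and each achieves this with probability at least $e^{-3MH}$. ∎

*Proof of Theorem 1:* For (i), retain each packet with probability $U/S$ and apply Lemma 3 to the retained packets. The others only add transmissions, so monotonicity gives the claim.

For (ii), attach to each station a *comparison queue* with the same arrivals and constant service time $H$. A station is empty whenever its comparison queue is. Start the joint system in steady state, and order the arrivals within each slot by independent uniform time stamps.

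Let $f$ be the current number of empty comparison queues. While $f\ge UN/S$, retain an arrival to an empty comparison queue with probability $UN/(Sf)$. While $f<UN/S$, generate fictitious retained packets at rate $U$ instead. The retained stream has constant intensity $U$, so it is Poisson. It is independent of schedules and outages, and each real packet in it starts its schedule on arrival.

In a given slot, the number of busy comparison queues is binomial with mean $SH$. Fictitious packets require this number to exceed $N(S-U)/S\ge12SH$. Since $S>2M/3$, Chernoff's bound shows that this has probability at most $(e/12)^{12SH}\le e^{-8MH}$.

Take $t=H(\lceil e^{4MH}\rceil+1)$, so that $t+1\le e^{5MH}$. Except with probability $e^{-3MH}$, no fictitious packet appears in slots $0,\dots,t$. By Lemma 3 and monotonicity, slot $t$ is blocked with probability at least
$$\tfrac12-\tfrac12\exp(-e^{MH})-e^{-3MH}\ge\tfrac12-e^{-MH}.$$
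An unblocked slot delivers at most $M$ packets. ∎

**Corollary 1.** *$T(M,\eta)\le U$ and $C(M,\eta)\le U$.*

*Proof:* The first bound holds because throughput is at most $S$ and $M/2<U$.

For the second, let $S>U$, and let $\beta$ be the probability that a schedule has at least two attempts. If $\beta S\ge U$, the proof of Theorem 1(i) applies to those packets, and $\ell\ge1-M/(2S)>1/4$. Otherwise, a fraction at least $1-U/S$ of the packets make only one attempt. Such an attempt meets $\mathrm{Po}(S)$ other first attempts, so
$$\ell\ge(1-U/S)\Pr\{\mathrm{Po}(S)\ge M\}.$$
Neither bound depends on the rule. ∎

### B. The constant $\ln2$ is attained

**Theorem 2.** *Let $\eta=0$ and $M\ge5$. At load $S=M\ln2-2\ln M$, the rule with the single schedule $\{0,1\}$ has throughput at least $S-3$.*

*Proof:* Start empty, and let $X_t$ be the number of arrivals in slot $t$. Suppose $t$ belongs to a run of blocked slots that began at $t-l$. Then $X_{t-l}>M$, and $X_{s-1}+X_s>M$ for $t-l<s\le t$. The slots after $t-l$ contain $\lfloor l/2\rfloor$ disjoint consecutive pairs. Summing over $l$ gives
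$$\Pr\{Z_t=1\}\le\frac{2\Pr\{\mathrm{Po}(S)>M\}}{\Pr\{\mathrm{Po}(2S)\le M\}}\le\frac{2e^{-S}\frac{S^M}{M!}\sum_{i\ge1}(\ln2)^i}{e^{-2S}\frac{(2S)^M}{M!}}\le5e^S2^{-M}=\frac5{M^2}.$$
The mean number of drops per slot is therefore at most $\mathrm E[X_tZ_t]\le\sqrt{5(S^2+S)}/M<3$. ∎

*Remark 1:* This rule works because congestion starts even more rarely than it ends. Both events are exponentially rare in $M$. Outages that are not exponentially rare upset this balance, which explains the two constants in (1).

## IV. Zigzag Backoff

An attempt that meets $\mathrm{Po}(g)$ other transmissions succeeds with probability
$$q(g)=(1-\eta)\Pr\{\mathrm{Po}(g)\le M-1\}.$$
Put $p=1-q$ and $\varphi=q/(2-q)$.

**Theorem 3.** *Suppose that, for some $G>0$,*
$$0<S<\min\Big\{Gq(G),\ \frac2{\varphi(G)}\int_G^\infty\varphi(g)^2\,dg\Big\}.\tag{3}$$
*Then for every $\varepsilon\in(0,1)$ there is a persistent rule $\Pi$ with $\ell(\Pi,S)\le\varepsilon$.*

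To see the idea, cut the time axis into long rows and stack them. Each retransmission goes to the next row, alternately to the left and to the right, with shrinking steps. Seen from any attempt, half of the earlier attempts lie on each side.

A packet transmitting at the edge of a congested region has therefore already made about half of its attempts on the uncongested side. This keeps the attempt rate at the edge below $S(3+p)/(2(1-p))$, however many retries are allowed. For small $p$ this is about $3S/2$, so the uncongested region can spread when $3S/2<M$. We use several step sizes to improve the bound for finite $M$.

### A. The rule

**Lemma 4.** *Under (3), there are positive rates $S_1,\dots,S_n$ with sum $S$ and levels $0<G_1<\dots<G_n$ such that, with $p_k=p(G_k)$ and $q_k=q(G_k)$,*
$$\sum_{k\le i}S_k\frac{3+p_k}{2q_k}+\sum_{k>i}\frac{S_k}{q_{i+1}}<G_i,\qquad i=1,\dots,n.\tag{4}$$

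The proof is in Appendix C. Choose the following parameters in order.

1. The number of attempts $J\ge2$ satisfies $p_1^J\le\varepsilon/4$.
2. The tolerance $\delta\in(0,1)$ satisfies $(J+1)\delta\le\varepsilon/4$, and (4) remains true when $J^2\delta S$ is added to its left side.
3. The integer $m\ge2$ satisfies $J/m\le\varepsilon/4$ and $J^2S/m<\delta/4$.
4. Starting from $d_n=0$, define for $k=n,\dots,1$
$$A_k=d_k+J(m+1),\qquad d_{k-1}=d_k+J(A_k+m+1).$$

The gaps $d_{k-1}-d_k$ decrease with $k$. Two large integers, $B$ and then $R$, are chosen in Section IV-D.

**Zigzag rule.** A packet picks a scale $k$ with probability $S_k/S$ and a fair sign $\sigma=\pm1$. It makes its first attempt at once. If attempt $j<J$ fails, the next one comes
$$B\big(R+\sigma(-1)^j(J-j)A_k\big)+V_j$$
slots later, where the $V_j$ are independent and uniform on $\{0,\dots,mB-1\}$.

Each backoff is thus uniform on a shifted window. The station only counts slots from its previous attempt.

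### B. Cells and cohorts

For the analysis, divide time into *cells* of $B$ slots. Fix a cell $v_0$, and write $(t,c)$ for cell $v_0+tR+c$. We call $t$ the row and $c$ the column. Any given finite set of pairs names distinct cells once $R$ is large.

Draw each packet's schedule in advance, and let $r_j\in\{0,\dots,B-1\}$ be the position of attempt $j$ within its cell. Define $\kappa_j\in\{0,\dots,m-1\}$ by
$$(r_j+V_j)\bmod mB=\kappa_jB+r_{j+1}.$$
All the $r_j$ and $\kappa_j$ are independent and uniform. Call the packet *tame* if no $\kappa_j$ is zero, and *wild* otherwise. It is wild with probability at most $J/m$.

For a tame packet the reduction modulo $mB$ has no effect. Hence attempt $j+1$ lies one row after attempt $j$, displaced by $\sigma(-1)^j(J-j)A_k+\kappa_j$ columns. Its arrival cell and its *type* $\tau=(k,\sigma,\kappa_1,\dots,\kappa_{J-1})$ determine the cells of all its attempts.

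The tame packets with a given arrival cell and type form a *cohort*. Its size is $\mathrm{Po}(\omega_\tau B)$, where $\omega_\tau=S_k/(2m^{J-1})$. Each cell receives exactly one cohort visit for each pair $(\tau,j)$. The *load* of a cell is the number of tame transmissions actually made in it.

Without the $\kappa_j$, the relative columns of successive attempts are $\pm A_k$ times $0,J-1,1,J-2,\dots$. The $\kappa_j$ change any column difference by less than $Jm$. We obtain two facts.

- **(Z1)** The column difference $\Delta$ between two attempts of a tame packet of scale $k$ satisfies $d_k+J\le|\Delta|\le d_{k-1}-d_k-J$.
- **(Z2)** The number of earlier attempts on a given side of attempt $j$ is $\lfloor(j-1)/2\rfloor$ for one sign and $\lceil(j-1)/2\rceil$ for the other.

We generate the network from the following independent data in each cell.

- *Nominal arrivals.* These are the cohort sizes and the wild packets with their schedules, conditioned on at least one packet arriving.
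- *A muting coin.* With probability $e^{-SB}$ the cell is *muted* and has no arrivals. Otherwise it has its nominal arrivals.
- *The outages* in its slots.
- *One list for each visit $(\tau,j)$,* consisting of independent uniform positions. The packets that actually transmit during this visit use the first entries of the list.

This gives the correct law, because the number of packets that transmit during a visit is determined before its list is used.

Call a slot *spoiled* if it is an outage or contains a scheduled attempt of a nominal wild packet. Call a cell *regular* if both of the following hold.

- **(R1)** Each cohort arriving in the cell has nominal size at most $(1+\delta)\omega_\tau B$.
- **(R2)** For any $i$, take initial segments of the lists, with any lengths $b_{\tau,j}$ whose sum is at most $G_iB$. Call an entry *bad* if its slot is spoiled or is used by more than $M$ of these entries. Then each segment has at most $(p_i+\delta/3)b_{\tau,j}+\delta\omega_\tau B/3$ bad entries.

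Regularity does not involve the muting coins or the state of the network. It depends only on data within $J$ rows and $d_0$ columns of the cell.

**Lemma 5.** *The probability that a cell is regular is the same for all large $R$, and it tends to $1$ as $B\to\infty$.*

*Proof:* The data above, expressed in rows and columns, do not involve $R$. In any bounded set of cells, nominal and actual arrivals agree with probability tending to $1$. Thus (R1) follows from the law of large numbers.

The number of scheduled attempts of actual wild packets in a cell is Poisson with mean at most $J^2SB/m$. So, with probability tending to $1$, at most $(\eta+\delta/4)B$ slots are spoiled. Condition on such a spoiled set, which is independent of the lists. For fixed $i$ and fixed lengths, an entry is bad with probability at most
$$1-(1-\eta-\delta/4)\Pr\{\mathrm{Bin}(\lfloor G_iB\rfloor,1/B)\le M-1\}\le p_i+\delta/3$$
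when $B$ is large.

Changing one entry changes the number of bad entries in a segment by at most $2M+1$. The bounded-differences inequality [19] says that a function of $b$ independent variables, each with influence at most $a$, exceeds its mean by $x$ with probability at most $e^{-2x^2/(ba^2)}$. Each inequality in (R2) therefore fails with probability $e^{-\Omega(B)}$. There are only polynomially many in $B$. ∎

Consider a cohort whose arrival cell is regular. Let $x_j\omega_\tau B$ of its packets make attempt $j$, and let $x_{j+1}\omega_\tau B$ of them fail. Then $x_j\le1+\delta\le2$. Every actual failure is a bad entry. So, if the cell of attempt $j$ is regular with load at most $G_iB$, (R2) gives $x_{j+1}\le p_ix_j+\delta$. By induction,
$$x_j\le\pi_1\cdots\pi_{j-1}+j\delta,\qquad1\le j\le J+1.\tag{5}$$
Here we may take $\pi_l=p_i$ if the cell of attempt $l$ is regular with load at most $G_iB$. We may always take $\pi_l=1$.

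### C. Uncongested regions spread

Fix a site $z=(t_0,c_0)$. The *depth* of cell $(t,c)$ relative to $z$ is
$$d_0+(t-t_0)-|c-c_0|.$$
Call $z$ *clear* if, for each $i=1,\dots,n$, every cell with $t_0-J<t\le t_0$ and depth at least $d_i$ has load at most $G_iB$. Nothing is assumed about cells of negative depth. The *box* of $z$ consists of the cells with $t_0-2J<t\le t_0+1$ and $|c-c_0|\le2d_0+1$.

**Lemma 6.** *(a) If every cell in the box of $z$ is muted, then $z$ is clear.*

*(b) If $z$ is clear and every cell in its box is regular, then both $(t_0+1,c_0-1)$ and $(t_0+1,c_0+1)$ are clear.*

*Proof:* Consider a cohort visiting a cell of nonnegative depth in rows $t_0-J+1,\dots,t_0+1$. By (Z1), its arrival cell and all its earlier attempts lie in the box. This proves (a), and it allows us to use (5) in (b).

Depth relative to $(t_0+1,c_0\pm1)$ is at most depth relative to $z$. It therefore suffices to show that a cell $(t_0+1,c)$ of depth $y\ge d_i$ relative to $z$ has load at most $G_iB$. Assume $c\le c_0$, since the other case is the mirror image.

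Take a visiting cohort of scale $k$, and one of its earlier attempts, in cell $(t_0+1-l,c+\Delta)$ with $1\le l<J$. We bound the depth of this cell by (Z1).

- If $k>i$, the depth is at least $y-l-|\Delta|\ge d_i-(d_{k-1}-d_k)\ge d_{i+1}$.
- If $k\le i$, $\Delta>0$ and $c+\Delta\le c_0$, the depth is $y-l+\Delta\ge d_k$.
- If $k\le i$, $\Delta>0$ and $c+\Delta>c_0$, the depth is at least $d_0-l-\Delta\ge d_0-(d_{k-1}-d_k)\ge d_k$.

Since $z$ is clear, every earlier attempt contributes a factor $p_{i+1}$ to (5) when $k>i$. When $k\le i$, every earlier attempt on the right contributes a factor $p_k$. By (Z2), averaging over the sign and summing over $j$ gives, for $k\le i$,
$$\frac12\sum_{j=1}^J\Big(p_k^{\lfloor(j-1)/2\rfloor}+p_k^{\lceil(j-1)/2\rceil}\Big)\le\frac12\Big(\frac2{q_k}+\frac{1+p_k}{q_k}\Big)=\frac{3+p_k}{2q_k}.$$
For $k>i$, the corresponding sum is at most $1/q_{i+1}$. The weights $\omega_\tau$ of a given scale and sign add up to at most $S_k/2$. The load divided by $B$ is thus at most the left side of (4) plus $J^2\delta S$, which is less than $G_i$. ∎

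### D. Proof of Theorem 3

Put $\zeta=\varepsilon^2/(32J)$. First assign independent cell data to all of $\mathbb Z^2$. Call a site *open* if every cell in its box is regular. The open sites form a finitely dependent field whose range does not depend on $B$. By Lemma 5, its density tends to $1$ as $B\to\infty$.

We use two standard facts. A field with a fixed range of dependence dominates an independent field of any prescribed density below $1$, provided its own density is close enough to $1$ [20]. In independent oriented site percolation, the probability that a given site starts an infinite open path tends to $1$ with the density [21].

We can therefore fix $B$, with $\omega_\tau B\ge1$ for all $\tau$, so that the following has probability at least $1-\zeta/2$. There is an infinite path of open sites $z_0=(0,0),z_1,z_2,\dots$ with $z_{l+1}-z_l\in\{(-1,-1),(-1,1)\}$.

Fix a length $L$. Whenever such a path of length $L$ exists, select one using only the open field. Sites $2J+1$ steps apart on it have disjoint boxes. The muting coins are independent of the open field, so these boxes are entirely muted independently, each with the same positive probability. Choose $L$ so that at least one is entirely muted with probability at least $1-\zeta/2$.

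These events involve a finite set of pairs $(t,c)$. Now choose $R$ so large that all backoffs exceed $B$ and these pairs name distinct cells. Their data then have the same law in the network as in the plane.

By Lemma 6(a), the site with the muted box is clear. By Lemma 6(b), clearness travels along the path to $z_0$. The cell $z_0$ has depth $d_0\ge d_1$ relative to itself, and $v_0$ was arbitrary. Hence every sufficiently late cell is regular with load at most $G_1B$, with probability at least $1-\zeta$. This holds for every initial state.

All $J$ cells of a late cohort have this property, except with probability at most $J\zeta$. By (5) and the Cauchy–Schwarz inequality, the expected number of its packets that are dropped is at most
$$\omega_\tau B\Big(p_1^J+(J+1)\delta+\sqrt{2J\zeta}\Big)\le\tfrac34\varepsilon\,\omega_\tau B.$$
Wild packets form a fraction at most $\varepsilon/4$ of the traffic. Thus $\ell(\Pi,S)\le\varepsilon$. ∎

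## V. Scaling with the MPR Capability

**Corollary 2.** *For every $M\ge1$ and $\eta\in[0,1)$, both $T(M,\eta)$ and $C(M,\eta)$ lie between*
$$\tfrac23(1-4\eta)M-4\sqrt M\qquad\text{and}\qquad U.$$
*As $M\to\infty$, both are $(\frac23+o(1))M$ if $\eta\to0$ and $\ln\frac1\eta=o(M)$. Both are $\frac23M+O(\sqrt M)$ if $e^{-\sqrt M}\le\eta\le1/\sqrt M$. Moreover, $T(M,0)=M\ln2+O(\log M)$.*

*Proof:* In view of Corollary 1 and Theorem 2, only the displayed lower bound remains. By Theorem 3, the minimum in (3) is a lower bound on both $T$ and $C$.

Let $\Gamma$ be a gamma variable with shape $M$ and unit scale, so that $p(g)\le\eta+\Pr\{\Gamma\le g\}$. We have
$$\int_0^M\Pr\{\Gamma\le g\}\,dg=\tfrac12\mathrm E|\Gamma-M|\le\tfrac12\sqrt M.$$
Take $G=2M/3$. Then $\Pr\{\Gamma\le G\}\le3/(2\sqrt M)$, so $Gq(G)\ge\frac23(1-\eta)M-\sqrt M$. Also, $\varphi\le1$ and $\varphi^2\ge2\varphi-1\ge1-4p$. Hence
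$$\frac2{\varphi(G)}\int_G^\infty\varphi^2\ge2\int_G^M(1-4p)\ge\tfrac23(1-4\eta)M-4\sqrt M.\qquad∎$$

*Remark 2:* For $M=1$ and $\eta=0$, take $G=\ln\frac74$. Then $Gq(G)>0.319$, $\varphi(G)=\frac25$ and $\int_G^\infty\varphi^2=\frac25-\ln\frac75$. Therefore
$$C(1,0)\ge2-5\ln\tfrac75>0.317.$$
For comparison, the decoupled SBMD throughput of EB without dropping is $0.2158$ at $r=2$ and $0.3545$ at the best $r$ [2].

## VI. Discussions

### A. The case without retransmissions

Persistence is necessary in Theorem 1. At load $\rho M$ with fixed $\rho<1$ and $\eta=0$, a rule that never retransmits loses a fraction $e^{-\Theta(M)}$ of the packets. If $\rho>\ln2$ and $M$ is large, granting every packet a retry raises the loss above one quarter, however the retry is timed. By Corollary 1, no rule can drive the loss to zero at such a load.

### B. The case without a retry limit

Attempts after the second can be treated as added transmissions. The infinite-network bound of $M/2$ on long-run throughput thus also holds for EB with uniform windows and no retry limit. Theorem 1(ii) does not extend in this way. With fixed $N$ and an unbounded horizon, backlogged stations can hold back fresh packets.

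### C. Time scales

The bound $U$ is informative mainly for large $M$, and it is vacuous for $M\le2$. Our bound on the time to collapse is exponential in $MH$, so a short simulation may not show the collapse. The zigzag rule has an extremely large horizon, and Lemma 1 transfers its loss guarantee only to sufficiently large networks. It establishes the limit and is not offered as a practical protocol.

## VII. Conclusions

In a large slotted network with only acknowledgement feedback and no common clock, retry-limited rules that always retransmit cannot use the full MPR capability. As $M\to\infty$, the usable fraction is exactly $\ln2$ on a clean channel. It is exactly $2/3$ when outages are rare but not exponentially rare, and this fraction is attainable with arbitrarily small loss. Whether vanishing loss on a perfectly clean channel allows more than $2/3$ remains open.

## Appendix A: Proof of Lemma 1

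Use the comparison queues from the proof of Theorem 1. Every packet leaves its station no later than it leaves the comparison queue. The comparison queues are independent, with utilization $SH/N\le1/2$. So the network reaches the empty state in finite mean time from any state, and it stays empty for a slot with positive probability. This gives convergence to a unique steady state. Delay is dominated by that of a comparison queue with utilization $1/2$, which has an exponential tail.

Call a packet *held* if it waits in its comparison queue. This has probability at most $S(H+1)/N$. By the Cauchy–Schwarz inequality and Little's law, the mean number of held packets present in a slot tends to $0$ as $N\to\infty$.

Drive the finite and infinite networks with the same arrivals, schedules and outages, and fix an interval $[t-L,t+H]$. Suppose that no held packet is present during it, and that it contains $H$ consecutive slots without arrivals before $t$. Both networks are empty after those slots and then agree until $t+H$. They therefore drop the same packets among those arriving at $t$. The probability of this event tends to $1$ as $N\to\infty$ and then $L\to\infty$. The number of arrivals at $t$ is $\mathrm{Po}(S)$ for every $N$, so the expected losses converge. ∎

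## Appendix B: Proof of Lemma 2

Put $k=M+1$, so that $2k/3<U<k$. Then
$$F(0)\ge e^{-U}U^k/k!\ge\big(2/(3e)\big)^k\ge e^{-3M}.$$

Let $\Gamma$ be a gamma variable with shape $k$ and unit scale, so that $\Pr\{\mathrm{Po}(x)>M\}=\Pr\{\Gamma\le x\}$. By symmetry, assume $u\le1/2$. Set $a=U(1+u)$ and $b=U(2-u)$. Then $a+b=3U$, $a\le b\le2a$ and $b>k$. It suffices to prove
$$\Pr\{\Gamma>b\}\le\Pr\{\Gamma\le a\}+\eta,\tag{6}$$
because then $F(u)+F(1-u)\ge2\eta+(1-\eta)^2\ge1$.

Let $\psi(x)=x-k-k\ln(x/k)$. For $v>0$, let $\alpha_v<k<\beta_v$ be the two roots of $\psi=v$. The logarithmic mean $\mathcal L(x,y)=(y-x)/\ln(y/x)$ increases in each argument and lies between the geometric and arithmetic means. Since $\psi(\alpha_v)=\psi(\beta_v)$, we have $\mathcal L(\alpha_v,\beta_v)=k$. Hence
$$2k\le\alpha_v+\beta_v=2k+2v+k\ln(\alpha_v\beta_v/k^2)\le2k+2v.\tag{7}$$

Put $h=\psi(b)$, so that $b=\beta_h$. The density of $\Gamma$ is $c\,e^{-\psi(x)}/x$ for a constant $c$. Substituting $v=\psi(x)$ and using (7) gives
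$$\Pr\{\Gamma>b\}=c\int_h^\infty\frac{e^{-v}\,dv}{\beta_v-k}\le c\int_h^\infty\frac{e^{-v}\,dv}{k-\alpha_v}=\Pr\{\Gamma\le\alpha_h\}.$$
So (6) holds whenever $a\ge\alpha_h$.

*Case (i): $U=k\ln2$.* With $y=\frac12\ln(b/a)$, we have $\mathcal L(a,b)=(a+b)\tanh(y)/(2y)$, which decreases in $y$ for fixed $a+b$. Thus $\mathcal L(a,b)\ge\mathcal L(U,2U)=k=\mathcal L(\alpha_h,b)$, and $a\ge\alpha_h$.

*Case (ii): $3U=2k+2\ln\frac1\eta$.* If $h\ge\ln\frac1\eta$, Chernoff's bound gives $\Pr\{\Gamma>b\}\le e^{-h}\le\eta$. Otherwise (7) gives $\alpha_h+b\le2k+2h\le a+b$, and again $a\ge\alpha_h$. ∎

## Appendix C: Proof of Lemma 4

By (3), there is a finite $G'>G$ with $2\int_G^{G'}\varphi^2=S\varphi(G)$. On $[G,G']$, define
$$s(g)=\frac2{\varphi(g)}\int_g^{G'}\varphi^2.$$
Then $s(G)=S$, $s(G')=0$ and $(s\varphi)'=-2\varphi^2$.

We first check that $s$ strictly decreases. The function
$$\nu(g)=-\frac{q'(g)}{q(g)}=\frac{g^{M-1}/(M-1)!}{\sum_{i<M}g^i/i!}$$
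is positive and nondecreasing. Also, $-\varphi'/\varphi=2\nu/(2-q)$ lies in $[\nu,2\nu]$. Hence $\varphi(x)\le\varphi(g)e^{-\nu(g)(x-g)}$ for $x\ge g$, which gives $s<\varphi/\nu$. Therefore
$$s'=-2\varphi-s\varphi'/\varphi\le-2\varphi+2\nu s<0.$$

Let $w=(3+p)/(2q)=2/q-1/2$, and define
$$\Lambda(g)=-\int_G^gw\,s'+\frac{s(g)}{q(g)}.$$
Since $1/q-1/2=1/(2\varphi)$, we get $\Lambda'=-(s\varphi)'/(2\varphi^2)=1$. Thus $g-\Lambda(g)$ is constant. Its value is $G-S/q(G)$, which is positive by (3).

Divide $[G,G']$ into equal parts by $G=G_0<G_1<\dots<G_n=G'$, and put $S_k=s(G_{k-1})-s(G_k)>0$. The functions $w$ and $1/q$ are uniformly continuous on this interval. So the left side of (4) is $\Lambda(G_i)+o(1)$ as $n\to\infty$, uniformly in $i$. Hence (4) holds for large $n$. ∎
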